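# A Short Proof of the Exact Uniform Convergence Asymptotics in Random Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Bai and Mei found the high dimensional limits of two quantities in random features regression: the largest generalization gap in a norm ball, and the largest risk of an interpolator in that ball. Their proof differentiates the limiting log-determinant of a five-parameter block matrix, computed earlier by Mei and Montanari, and assumes that certain limits and derivatives commute. We give a direct proof for the same range of radii, without that assumption. For a large penalty, the Lagrangian value is read off one entry of the inverse of a positive definite matrix, which we compute by replacing the samples one at a time. Vitali's theorem gives all remaining penalties. A single argument covers both quantities, and the only random matrix results quoted are the classical ones for Wishart matrices.

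## 1 Introduction

A uniform convergence bound controls the test error of a predictor through the worst case over a class containing it. For interpolating predictors such bounds can be very loose (Nagarajan & Kolter, 2019). Yang, Bai & Mei (2021), henceforth YBM, measured the loss exactly in the random features model. Their main theorem gives the limits of

- $U$: the supremum of test error minus training error over a norm ball;
- $T$: the supremum of the test error over the interpolators in that ball.

These limits are algebraic functions of the parameters, yet their derivation rests on a long random matrix analysis and an unproved exchange of limits. This suggests the following.

> **Question:** Can the limits of $U$ and $T$ be obtained directly from the independence of the samples?

We show that they can. The proof has three steps.

1. **Large penalties.** Replace the norm constraint by a penalty $s\|a\|^2$. For large $s$, every matrix to be inverted dominates the identity. A telescoping sum then shows that the training error can be replaced by a constant multiple of the test error.
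2. **All admissible penalties.** The penalized value is a rational function of $s$ with real poles and nonnegative residues. Its convergence for large $s$ therefore extends, with derivatives, to all $s$ to the right of the poles.
3. **Back to the ball.** The penalized value gives an upper bound. The maximizer for a slightly larger penalty lies in the ball and gives a matching lower bound.

A deterministic calculation shows that the resulting formula is the one stated by YBM.

### 1.1 Related work

**Uniform convergence of interpolators.** The quantity $T$ was proposed by Zhou et al. (2020), and Koehler et al. (2021) bounded it for Gaussian linear models. The theorem proved here is due to YBM, as is the idea of studying the penalized problem and the norm of its maximizer. Their proof, the only earlier one we know, relies on the log-determinant asymptotics of Mei & Montanari (2022).

**Deterministic equivalents.** It is well known that concentration of quadratic forms determines the resolvent of a sample covariance matrix; see Bai & Zhou (2008) and, for random features, Louart et al. (2018). Latourelle-Vigeant & Paquette (2023) treat correlated block matrices, and Fan et al. (2026) and Ma & Misiakiewicz (2026) prove local laws. We use none of these results. The work closest to our method is Cheng & Montanari (2024), who analyze ridge regression by trading samples one at a time for multiples of the covariance. Lemma 3 is a version of their interpolation, which is short here because we use a constant step and need no rate.

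**Other borrowed ideas.** Lemma 2(a) is a kernel linearization in the style of El Karoui (2010) and Ghorbani et al. (2021), and we include a proof. Locating a spectral edge at a critical point of an inverse function follows Silverstein & Choi (1995). Uniqueness by hyperbolic contraction follows Helton et al. (2007).

## 2 Problem formulation

### 2.1 Model setup

Let $x_1,\dots,x_n,\theta_1,\dots,\theta_N$ be independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. They form the rows of $X$ and $\Theta$. The responses are $y_i=\langle\beta,x_i\rangle+\varepsilon_i$, with independent noise $\varepsilon_i\sim\mathcal N(0,\tau^2)$ and $\tau\ge0$. With $\sigma$ applied entrywise, put
$$\phi(x)=\sigma(\Theta x/\sqrt d),\qquad Z=\sigma(X\Theta^\top/\sqrt d)/\sqrt d,\qquad Q=\Theta\Theta^\top/d .$$
The test and training errors of $a\in\mathbb R^N$ are
$$R(a)=\mathbb E_{x,y}\big(y-\langle a,\phi(x)\rangle\big)^2,\qquad \widehat R_n(a)=\frac1n\sum_{i=1}^n\big(y_i-\langle a,\phi(x_i)\rangle\big)^2 .$$
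The two quantities of interest are
$$U(A)=\sup_{(N/d)\|a\|^2\le A}\big[R(a)-\widehat R_n(a)\big],\qquad T(A)=\sup_{(N/d)\|a\|^2\le A,\ \widehat R_n(a)=0}R(a).$$
We treat them together with an index $t$, where **$t=1$ refers to $U$ and $t=0$ refers to $T$**.

### 2.2 High dimensional regime

We let $d\to\infty$ with $N/d\to\psi_1$, $n/d\to\psi_2$ and $\|\beta\|^2\to F_1^2$. For $\gamma\sim\mathcal N(0,1)$, write
$$\mu_0=\mathbb E\sigma(\gamma),\qquad \mu_1=\mathbb E\gamma\sigma(\gamma),\qquad \mu_\star^2=\mathbb E\sigma(\gamma)^2-\mu_0^2-\mu_1^2,\qquad K_0=\mu_1^2Q+\mu_\star^2I .$$
Limits of random quantities are in probability, and w.h.p. means with probability tending to one. Matrix norms are operator norms. Constants $C$ do not depend on $d$.

We take $F_1^2+\tau^2>0$. Otherwise the only radius in YBM's theorem is $A=0$, and each supremum is over at most the point $a=0$, where both errors tend to zero.

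## 3 The limiting curve

Both limits are described by one explicit curve. Let $\mu_1^2,\mu_\star^2>0$, and let $\psi_1>\psi_2$ if $t=0$. For $m\in(0,1/t)$, with $1/0=\infty$, set
$$b=1-m,\qquad h=\psi_2(1/m-t)>0 .$$
Define $r>0$ and $\chi>0$ by
$$\chi=1-\mu_1^2br,\qquad \mu_\star^2r+\mu_1^2r/\chi=h. \tag{1}$$
On the interval of $r$ where $r,\chi>0$, the left side of the second equation increases from $0$ to $\infty$, with derivative $\mu_\star^2+\mu_1^2/\chi^2$. So $r$ is unique and analytic in $m$. Put
$$s(m)=\frac{\psi_1+bh}{r},\qquad v(m)=b\Big(\tau^2+\frac{F_1^2}{\chi}\Big). \tag{2}$$

**Lemma 1.** *The function $s(m)$ has a largest critical point $m_*$, and $s_*:=s(m_*)>0$. On $(m_*,1/t)$ we have $s'>0$ and $r'<0$, and $s$ maps this interval onto $(s_*,\infty)$. The analytic function $V$ defined on $(s_*,\infty)$ by $V(s(m))=v(m)$, $m>m_*$, satisfies $V'(s)\to-\infty$ as $s\downarrow s_*$.*

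We will see that the limit of $U$ or $T$ at $A=-\psi_1V'(s)$ is $V(s)-sV'(s)$.

## 4 Main theorem

### 4.1 Modeling assumptions

The first three assumptions are those of YBM.

**Assumption 1** (Target). The vector $\beta$ is deterministic, and $\|\beta\|^2\to F_1^2$.

**Assumption 2** (Activation). The function $\sigma$ is $C^2$, with $|\sigma(u)|,|\sigma'(u)|,|\sigma''(u)|\le Ce^{C|u|}$. Moreover $\mu_0=0$ and $\mu_1^2,\mu_\star^2>0$.

**Assumption 3** (Proportional limit). $N/d\to\psi_1\in(0,\infty)$ and $n/d\to\psi_2\in(0,\infty)$.

### 4.2 Technical assumption

The range of radii in YBM's theorem is defined through the following thresholds.

**Assumption 4** (Admissible penalties).

- For $U$: the number $\lambda_U$ is such that, for every $\lambda>\lambda_U$, w.h.p. $K_0-\psi_2^{-1}Z^\top Z\preceq\psi_1\lambda I$.
- For $T$: we have $\psi_1>\psi_2$, and the number $\lambda_T$ is such that, for every $\lambda>\lambda_T$, w.h.p. $K_0\preceq\psi_1\lambda I$ as quadratic forms on $\ker Z$.

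This follows from YBM's Assumption 4, which also asks for a uniform margin and a lower bound on $\sigma_{\min}(Z)$. We do not need their Assumption 5 on the exchange of limits. Write $s_0=\psi_1\lambda_U$ if $t=1$ and $s_0=\psi_1\lambda_T$ if $t=0$.

### 4.3 The Lagrangian form

Let $J=R-\widehat R_n$, $\mathcal C_1=\mathbb R^N$ and $\mathcal C_0=\{a:\widehat R_n(a)=0\}$. Both $U$ and $T$ maximize $J$ over the part of $\mathcal C_t$ inside the ball. The penalized version is
$$L_d(s)=\sup_{a\in\mathcal C_t}\big[J(a)-s\|a\|^2\big],\qquad \sup\emptyset=-\infty .$$

**Proposition 1.** *Under Assumptions 1–4, we have $s_0\ge s_*$, and $V$ is strictly convex on $(s_0,\infty)$. For each $s>s_0$, the supremum is w.h.p. attained at a unique point $a_d(s)$, and*
$$L_d(s)\to V(s),\qquad \|a_d(s)\|^2\to-V'(s).$$

### 4.4 Expressions of $\mathcal U$ and $\mathcal T$

YBM state their result in terms of four functions $\overline{\mathcal U},\mathcal A_U,\overline{\mathcal T},\mathcal A_T$, recalled in Appendix A. These describe the curve of Section 3.

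**Proposition 2.** *If $\psi_1\lambda>s_*$, the pair $\big(V(\psi_1\lambda),-\psi_1V'(\psi_1\lambda)\big)$ equals $(\overline{\mathcal U}(\lambda),\mathcal A_U(\lambda))$ for $t=1$, and $(\overline{\mathcal T}(\lambda),\mathcal A_T(\lambda))$ for $t=0$.*

Following YBM, let $\Gamma_U=\{\mathcal A_U(\lambda):\lambda>\lambda_U\}$ and $\Gamma_T=\{\mathcal A_T(\lambda):\lambda>\lambda_T\}$, and put
$$\mathcal U(A)=\inf_\lambda\big[\overline{\mathcal U}(\lambda)+\lambda A\big],\qquad \mathcal T(A)=\inf_\lambda\big[\overline{\mathcal T}(\lambda)+\lambda A\big].$$
Each infimum runs over the $\lambda\ge0$ at which YBM define the function, namely $\lambda>\lambda_U$ and $\lambda>\lambda_T$ respectively.

**Theorem 1** (Theorem 1 of YBM, without their Assumption 5). *Under Assumptions 1–4,*
$$U(A)\to\mathcal U(A)\ \text{ for every }A\in\Gamma_U,\qquad T(A)\to\mathcal T(A)\ \text{ for every }A\in\Gamma_T .$$

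The proofs are in Appendices B–D. The classical facts they use, (F1)–(F5), are stated in Appendix E.

## 5 Discussions

**Relationship with the original proof.** YBM split the Lagrangian value and the norm into six terms for each problem. They bound the variance of each term and express its mean through derivatives of a log-determinant. Here the response is one more coordinate of the sample, so there is a single matrix entry to compute, and the norm is obtained by differentiation. Interpolation is the limit of a large weight on the training error, and Lemma 3 is uniform in that weight. This removes the log-determinant asymptotics, strong duality and the separate saddle point system for $T$.

**The assumptions.** We never use $\sigma''$. It suffices that $\sigma$ be locally Lipschitz with $\sigma,\sigma'$ exponentially bounded, which includes the centered ReLU. By (F1), Assumption 4 holds with $s_0=\mu_\star^2+\mu_1^2(1+\sqrt{\psi_1})^2$, given $\psi_1>\psi_2$ for $T$. Its role is thus only to say how large the radius may be. We show that no threshold below $s_*$ is possible, but we do not address whether $s_*$ itself is one.

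## Appendix A. Definitions of quantities in the main text

Let $\mathbb C_+$ be the open upper half-plane. For real $q=(s_1,s_2,t_1,t_2,p)$ with $|s_2t_2|\le\mu_1^2(1+p)^2/2$, set
$$\Pi=(1+s_2z_1)(1+t_2z_2)-\mu_1^2(1+p)^2z_1z_2,$$
$$\Xi(\xi,z;q)=\log\Pi-\mu_\star^2z_1z_2+s_1z_1+t_1z_2-\sum_{j=1}^2\big[\psi_j\log(z_j/\psi_j)+\xi z_j+\psi_j\big].$$
The fixed point equations of YBM are $\nabla_z\Xi=0$. They take the solution with $|z_j|\le\psi_j/\operatorname{Im}\xi$ for large $\operatorname{Im}\xi$, continued analytically to a map $\zeta(\cdot\,;q):\mathbb C_+\to\mathbb C_+^2$, which they write as $(m_1,m_2)$. Put
$$g(\xi;q)=\Xi(\xi,\zeta(\xi;q);q),\qquad q(s)=(\mu_\star^2-s,\ \mu_1^2,\ t\psi_2,\ 0,\ 0),$$
$$\mathcal D=F_1^2\big(\mu_1^2\partial_{s_2}+\partial_p+\partial_{t_2}\big)+\tau^2\partial_{t_1}.$$
For $t=1$, their definitions read
$$\overline{\mathcal U}(\lambda)=F_1^2+\tau^2-\lim_{u\downarrow0}\mathcal Dg\big(iu;q(\psi_1\lambda)\big),\qquad \mathcal A_U(\lambda)=-\psi_1\lim_{u\downarrow0}\partial_{s_1}\mathcal Dg\big(iu;q(\psi_1\lambda)\big).$$
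For $t=0$, the same formulas define $\overline{\mathcal T}$ and $\mathcal A_T$.

## Appendix B. Proof of Proposition 1

Let $w=(y,\phi(x))\in\mathbb R^{N+1}$, and let $w_1,\dots,w_n$ be its values on the training set. Put $\Sigma=\mathbb E[ww^\top\mid\Theta]$ and $\widehat\Sigma=\frac1n\sum_iw_iw_i^\top$. With $u=(1,-a)$, we have $R(a)=u^\top\Sigma u$ and $\widehat R_n(a)=u^\top\widehat\Sigma u$. Let $e$ be the first coordinate vector, let $K$ be the lower right $N\times N$ block of $\Sigma$, and let
$$\Sigma_0=\begin{pmatrix}\tau^2+\|\beta\|^2&\mu_1(\Theta\beta)^\top/\sqrt d\\ \mu_1\Theta\beta/\sqrt d&K_0\end{pmatrix}.$$
We need two lemmas, proved in Section B.3.

**Lemma 2** (One sample). *(a) We have $\|\Sigma-\Sigma_0\|\to0$. Hence, by (F1), there is a constant $C_0$ such that w.h.p.*
$$\|Q\|,\ \|\Sigma_0\|,\ \|\Sigma\|\le C_0. \tag{3}$$
*(b) Fix $\Theta$ satisfying (3). For every symmetric matrix $B$ and vector $u$,*
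$$\mathbb E\big|w^\top Bw-\operatorname{tr}\Sigma B\big|^4\le Cd^{5/2}\|B\|^4,\qquad \mathbb E\langle u,w\rangle^4\le Cd^{1/2}\|u\|^4 .$$

**Lemma 3** (Replacement). *Fix $m>0$ and a sequence of matrices $\Theta$ satisfying (3). Let $D\succeq I$ and $\tilde t>0$ be nonrandom, possibly depending on $d$. If*
$$\tilde t+\tfrac1n\operatorname{tr}\Sigma(D+m\Sigma)^{-1}\to 1/m,$$
*then $e^\top(D+\widehat\Sigma/\tilde t\,)^{-1}e-e^\top(D+m\Sigma)^{-1}e\to0$.*

### B.1 Large penalties

We show that $L_d(s)\to V(s)$ for all large $s$. Take $s=s(m)$ with $m$ close to $1/t$, so that $s\ge C_0+1$ and $b\neq0$. On the event (3), the matrix $D=sI-\Sigma$ satisfies $D\succeq I$, and $D+m\Sigma=sI-b\Sigma$. We will use the identity
$$1/(e^\top M^{-1}e)=\min\{u^\top Mu:\langle e,u\rangle=1\},\qquad M\succ0. \tag{4}$$

**The population problem.** Let $S=\Theta^\top\Theta/d$ and $\alpha=b\mu_1^2/(s-b\mu_\star^2)$. Equations (1) and (2) give
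$$(s-b\mu_\star^2)\,r=\psi_1-1+1/\chi,\qquad\text{hence}\qquad 1-\chi=\alpha(\psi_1-1+1/\chi). \tag{5}$$
The last equation is a quadratic in $\chi$ whose roots have product $\alpha$. By (F1), it is also solved by $1/\eta$, where $\eta=\lim\frac1d\operatorname{tr}(I-\alpha S)^{-1}>0$. So either $\eta=1/\chi$ or $\chi/\eta=\alpha$. The second option fails for $t=0$, since then $\alpha<0$. It fails for $t=1$ and $m$ near $1$, since $\alpha\to0$ and $\chi,\eta\to1$ as $m\uparrow1$. Thus $\eta=1/\chi$.

By Lemma 2(a), we may replace $\Sigma$ by $\Sigma_0$ in $(sI-b\Sigma)^{-1}$. Deleting the first row and column of $\Sigma_0$ changes the trace of this inverse by $O(1)$, by interlacing. Since $Q$ and $S$ have the same nonzero eigenvalues, (5) gives
$$\frac1d\operatorname{tr}(sI-b\Sigma)^{-1}\to\frac{\psi_1-1+\eta}{s-b\mu_\star^2}=r .$$
Consequently
$$\frac1n\operatorname{tr}\Sigma(sI-b\Sigma)^{-1}\to\frac{sr-\psi_1}{b\,\psi_2}=\frac h{\psi_2}=\frac1m-t. \tag{6}$$

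For $u=(1,-a)$ we have $u^\top\Sigma_0u=\tau^2+\|\beta-\mu_1\Theta^\top a/\sqrt d\|^2+\mu_\star^2\|a\|^2$. Minimizing over $a$ in (4) yields
$$1/\big(e^\top(sI-b\Sigma_0)^{-1}e\big)=s-b\tau^2-b\,\beta^\top(I-\alpha S)^{-1}\beta .$$
By rotation invariance, the law of the last quadratic form is unchanged if $\beta$ is given an independent uniform direction. Given $S$, it then has mean $\frac{\|\beta\|^2}d\operatorname{tr}(I-\alpha S)^{-1}$, and variance $O(1/d)$ by (F2). So it tends to $F_1^2/\chi$, and
$$1/\big(e^\top(sI-b\Sigma)^{-1}e\big)\to s-V(s)\ge1. \tag{7}$$

**The empirical problem.** By (4),
$$1/\big(e^\top(D+\widehat\Sigma/\tilde t\,)^{-1}e\big)=s-\sup_a\big[R(a)-\widehat R_n(a)/\tilde t-s\|a\|^2\big].$$
If $t=1$, take $\tilde t=1$; the right side is then $s-L_d(s)$. If $t=0$, the right side increases to $s-L_d(s)\in[1,\infty]$ as $\tilde t\downarrow0$, because $u^\top Du$ is coercive. In that case choose a deterministic sequence $\tilde t=\tilde t(d)\to0$ decreasing fast enough that
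$$e^\top(D+\widehat\Sigma/\tilde t\,)^{-1}e-1/(s-L_d(s))\to0 .$$

In both cases $\tilde t\to t$, so (6) is the hypothesis of Lemma 3. Every subsequence has a further subsequence along which, almost surely, (6) holds and (3) holds eventually. Apply Lemma 3 there, conditionally on $\Theta$. With (7), this gives $L_d(s)\to V(s)$. In particular $\mathcal C_t\neq\emptyset$ w.h.p.

### B.2 All admissible penalties

Let $a_0$ be the point of least norm in the affine space $\mathcal C_t$. It is orthogonal to the subspace $\mathcal C_t-a_0$, which is $\mathbb R^N$ or $\ker Z$. The quadratic part of $J$ is
$$K-\tfrac dnZ^\top Z=\tfrac{\psi_2d}{n}\big(K_0-\psi_2^{-1}Z^\top Z\big)+\big(K-\tfrac{\psi_2d}{n}K_0\big).$$
Let $\ell_j$ be the eigenvalues of this form on $\mathcal C_t-a_0$. The last bracket tends to zero in norm, so Assumption 4 gives $\max_j\ell_j\le s_0+o_{\mathbb P}(1)$.

For $s>\max_j\ell_j$, maximize separately along each eigenvector. The maximizer is unique, and there are $\nu_j\ge0$, independent of $s$, such that
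$$L_d(s)=J(a_0)-s\|a_0\|^2+\sum_j\frac{\nu_j}{s-\ell_j},\qquad \|a_d(s)\|^2=\|a_0\|^2+\sum_j\frac{\nu_j}{(s-\ell_j)^2}=-L_d'(s). \tag{8}$$
Use (8) to extend $L_d$ to complex $s$.

Every subsequence has a further subsequence along which, almost surely, $\limsup\max_j\ell_j\le s_0$ and $L_d(s)\to V(s)$ for all large rational $s$. Fix such an outcome and a large rational $\bar s$. By convexity,
$$0\le-L_d'(\bar s)\le L_d(\bar s-1)-L_d(\bar s)=O(1).$$
On a compact subset of $\{\operatorname{Re}s>s_0\}$, we have $|\bar s-\ell_j|\le C|s-\ell_j|$ for all $j$ and all large $d$. So (8) gives $|L_d'(s)|\le C^2|L_d'(\bar s)|=O(1)$ there. Since $L_d(\bar s)$ is bounded, $L_d$ is locally uniformly bounded on this half-plane.

By Vitali's theorem (F5), $L_d$ and $L_d'$ converge on the half-plane to a holomorphic function and its derivative. By the identity theorem, that function equals $V$ on $(\max(s_0,s_*),\infty)$. Since $V'$ is unbounded near $s_*$, we must have $s_0\ge s_*$. This proves both limits in Proposition 1.

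Finally, $V$ is convex on $(s_0,\infty)$ as a limit of convex functions. It is analytic on $(s_*,\infty)$ with unbounded derivative, so it is affine on no interval. Hence it is strictly convex on $(s_0,\infty)$. ∎

### B.3 Proofs of Lemma 2 and Lemma 3

**Proof of Lemma 2(a).** In the notation of (F3), expand
$$\sigma(\langle x,\theta\rangle/\sqrt d)=\sum_{k\ge0}c_k\sqrt{B(d,k)}\,P_k(\langle x,\theta\rangle/d).$$
If $x^{(1)}$ is a coordinate of $x$, then $c_0=\mathbb E\sigma(x^{(1)})$, $c_1=\mathbb Ex^{(1)}\sigma(x^{(1)})$ and $\sum_kc_k^2=\mathbb E\sigma(x^{(1)})^2$. Put $\kappa=\sum_{k\ge2}c_k^2P_k$. By (F4), we have $Nc_0^2\to0$, $c_1\to\mu_1$ and $\kappa(1)\to\mu_\star^2$.

The blocks of $\Sigma$ are $\mathbb Ey^2=\tau^2+\|\beta\|^2$, $\mathbb E[y\phi(x)]=c_1\Theta\beta/\sqrt d$ and, by (12),
$$K=c_0^2\mathbf 1\mathbf 1^\top+c_1^2Q+\kappa(1)I+\Delta,\qquad \Delta_{ij}=\kappa(Q_{ij})1_{i\ne j}.$$
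It remains to show that $\|\Delta\|\to0$.

The number raised to the power $k$ in (13) has modulus at most one. So $|P_k(\rho)|\le\rho^2+1/(d-1)$ for $k\ge2$, and therefore $\mathbb E\Delta_{12}^4\le Cd^{-4}$. Now expand $\mathbb E\operatorname{tr}\Delta^4$. The $O(N^3)$ terms with a repeated index are each at most $Cd^{-4}$, by Hölder's inequality. By (12), each term with four distinct indices equals $\sum_{k\ge2}c_k^8/B(d,k)^3\le Cd^{-6}$. Hence $\mathbb E\|\Delta\|^4=O(1/d)$. ∎

**Proof of Lemma 2(b).** Write the noise as $\tau\gamma$. The Jacobian of $(x,\gamma)\mapsto w$ has norm at most $CM$, where $M=1+\max_j|\sigma'(\langle x,\theta_j\rangle/\sqrt d)|$. The moment bounds in (F4) give $\mathbb E\|w\|^8\le Cd^4$ and, bounding the maximum by a sum, $\mathbb EM^8\le Cd$.

The gradients of $w^\top Bw$ and $\langle u,w\rangle$ have norms at most $CM\|B\|\|w\|$ and $CM\|u\|$. Also $|\mathbb E\langle u,w\rangle|\le\sqrt{C_0}\|u\|$. Both claims follow from (11) and Cauchy–Schwarz. ∎

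**Proof of Lemma 3.** Interpolate between the two inverses by
$$G_k=\Big(D+\frac1{n\tilde t}\sum_{i\le k}w_iw_i^\top+\frac{n-k}n\,m\Sigma\Big)^{-1},\qquad 0\le k\le n .$$
Define $H_k$ by the same formula with the term $i=k$ omitted. All these matrices have norm at most one, and $H_k$ depends only on $w_1,\dots,w_{k-1}$. The resolvent identity and the Sherman–Morrison formula give
$$G_{k-1}=H_k-\frac mnH_k\Sigma H_k+O(n^{-2}),\qquad G_k=H_k-\frac{m_k}nH_kw_kw_k^\top H_k,$$
where the error is in operator norm and $1/m_k=\tilde t+w_k^\top H_kw_k/n$. Thus
$$G_k-G_{k-1}=\frac1nH_k\big(m\Sigma-m_kw_kw_k^\top\big)H_k+O(n^{-2}). \tag{9}$$

We first show that every $m_k$ is close to $m$. Put $\delta_k=\tilde t+\frac1n\operatorname{tr}\Sigma G_k-\frac1m$ and
$$\epsilon=\frac1n+|\delta_0|+\max_k\ \max_{B\in\{H_k,\ H_k\Sigma H_k\}}\frac1n\big|w_k^\top Bw_k-\operatorname{tr}\Sigma B\big| .$$
By Lemma 2(b), the maximum has fourth moment $O(n\cdot n^{-4}d^{5/2})=o(1)$. Hence $\epsilon\to0$.

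We have $|1/m_k-1/m|\le|\delta_{k-1}|+C\epsilon$. Whenever this bound is at most $1/(2m)$, it follows that $m_k\le2m$ and $|m_k-m|\le C(|\delta_{k-1}|+\epsilon)$. Taking the trace of (9) against $\Sigma/n$ then gives
$$|\delta_k|+\epsilon\le(1+C/n)\big(|\delta_{k-1}|+\epsilon\big).$$
When $\epsilon$ is below a small constant, induction yields $|\delta_k|+\epsilon\le2\epsilon\exp(C)$ for all $k\le n$. So $\max_k|m_k-m|\to0$.

Now let $Y_k=\langle H_ke,w_k\rangle^2$. Summing (9),
$$e^\top(G_n-G_0)e=\frac mn\sum_k\big(\mathbb E[Y_k\mid w_1,\dots,w_{k-1}]-Y_k\big)+\frac1n\sum_k(m-m_k)Y_k+O(1/n).$$
The first term is a sum of martingale differences, with variance $O(d^{1/2}/n)$ by Lemma 2(b). The second tends to zero because $\max_k|m_k-m|\to0$ and $\mathbb EY_k\le C_0$. ∎

## Appendix C. Proofs of Lemma 1 and Proposition 2

Nothing in this appendix is random.

### C.1 Proof of Lemma 1

The function $sr=\psi_1+bh$ has derivative $\psi_2(t-m^{-2})<0$. It decreases from $\infty$ to $\psi_1$ if $t=1$, and to $\psi_1-\psi_2>0$ if $t=0$. In particular $s>0$.

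As $m\uparrow1/t$, we have $r\le h/\mu_\star^2\to0$. As $m\downarrow0$, the bound $r<1/(\mu_1^2b)$ keeps $r$ bounded. So $s\to\infty$ at both ends. Being algebraic and nonconstant, $s$ has a finite, nonempty set of critical points, and $s'>0$ beyond the last one.

On $[m_*,1/t)$ we get $sr'=(sr)'-s'r<0$, and therefore
$$v'=-\tau^2-F_1^2\,(1-\mu_1^2b^2r')/\chi^2<0 .$$
Hence $V'=v'/s'\to-\infty$ as $m\downarrow m_*$. ∎

### C.2 Proof of Proposition 2

**At most one solution in $\mathbb C_+^2$.** Let $\xi\in\mathbb C_+$ and $p\ne-1$. The equations $\nabla_z\Xi=0$ read $z_j=-\psi_j/(\xi+f_j(z))$, where
$$f_1(z)=-s_1+\mu_\star^2z_2-\Big[z_1+\Big(s_2-\frac{\mu_1^2(1+p)^2z_2}{1+t_2z_2}\Big)^{-1}\Big]^{-1},$$
and $f_2$ is obtained by exchanging $(z_1,s_1,s_2)$ with $(z_2,t_1,t_2)$. Reading from the inside out shows that each $f_j$ maps $\mathbb C_+^2$ holomorphically into $\mathbb C_+$. By the identity theorem, $\zeta(\xi;q)$ therefore solves the equations for every $\xi\in\mathbb C_+$.

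Consider the distance $\varrho$ of (F5). Applying $f_j$ does not increase it, adding $\xi$ strictly decreases it when it is positive, and $z\mapsto-\psi_j/z$ preserves it. So there cannot be two distinct solutions in $\mathbb C_+^2$.

**A solution near the curve.** At $q=q(s)$ and $\xi=0$, we have $\Pi=1+\mu_1^2z_1(1-z_2)$ and
$$\partial_{z_1}\Xi=(1-z_2)\Big(\mu_\star^2+\frac{\mu_1^2}\Pi\Big)-s-\frac{\psi_1}{z_1},\qquad \partial_{z_2}\Xi=-z_1\Big(\mu_\star^2+\frac{\mu_1^2}\Pi\Big)+t\psi_2-\frac{\psi_2}{z_2}.$$
Let $s=s(m)$ with $m>m_*$. By (1) and (2), both expressions vanish at $z=(-r,m)$, where $\Pi=\chi$.

The Jacobian $\mathsf H$ of this pair in $z$ has off-diagonal entries $-c$, where $c=\mu_\star^2+\mu_1^2/\chi^2$. Differentiating along the curve gives $\mathsf H\,(|r'|,1)^\top=(s',0)^\top$. Thus
$$\mathsf H=\begin{pmatrix}(s'+c)/|r'|&-c\\-c&c|r'|\end{pmatrix},\qquad \det\mathsf H=cs'>0,$$
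and all entries of $\mathsf H^{-1}$ are positive.

The implicit function theorem extends $(-r,m)$ to a holomorphic solution $z(\xi,q)$ near $(0,q(s))$, real for real arguments. At the base point, $\partial_\xi z=\mathsf H^{-1}(1,1)^\top$ has positive entries. So $z(iu,q)\in\mathbb C_+^2$ for small $u>0$ and real $q$ near $q(s)$. By uniqueness, $z(iu,q)=\zeta(iu;q)$.

**The formulas.** Since $\zeta$ is a critical point of $\Xi$, we have $\nabla_qg=\nabla_q\Xi$. At $q=q(s)$,
$$\partial_{s_2}\Xi=\frac{z_1}\Pi,\qquad \partial_p\Xi=-\frac{2\mu_1^2z_1z_2}\Pi,\qquad \partial_{t_2}\Xi=\frac{z_2(1+\mu_1^2z_1)}\Pi,\qquad \partial_{t_1}\Xi=z_2 .$$
Therefore
$$F_1^2+\tau^2-\mathcal Dg=(1-z_2)\big(\tau^2+F_1^2/\Pi\big). \tag{10}$$
With $z=z(\xi,q(s))$, the right side is holomorphic in $(\xi,s)$ near $\xi=0$, and at $\xi=0$ it equals $V(s)$. Let $u\downarrow0$ in (10) and in its $s$-derivative. Since $\partial_{s_1}=-\partial_s$, this gives both claims. ∎

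## Appendix D. Proof of Theorem 1

Let $A\in\Gamma_U$ or $A\in\Gamma_T$, and let $W_d$ denote $U(A)$ or $T(A)$ accordingly. By Propositions 1 and 2, $A=-\psi_1V'(s)$ for some $s>s_0>0$. By convexity, the claimed limit is
$$\inf_{\tilde s>s_0}\big[V(\tilde s)-\tilde sV'(s)\big]=V(s)-sV'(s).$$

**Upper bound.** Every feasible $a$ satisfies $J(a)\le L_d(s)+s\|a\|^2$. Hence
$$W_d\le L_d(s)+sAd/N\to V(s)-sV'(s).$$

**Lower bound.** Take $\tilde s>s$. By strict convexity, $(N/d)\|a_d(\tilde s)\|^2\to-\psi_1V'(\tilde s)<A$. So $a_d(\tilde s)$ is feasible w.h.p., and then
$$W_d\ge L_d(\tilde s)+\tilde s\|a_d(\tilde s)\|^2\to V(\tilde s)-\tilde sV'(\tilde s).$$
Letting $\tilde s\downarrow s$ completes the proof. ∎

## Appendix E. Technical background

Here $x$ is uniform on the sphere of radius $\sqrt d$, and $\gamma\sim\mathcal N(0,1)$ is independent of $x$.

**(F1) Wishart matrices** (Bai & Silverstein, 2010). For $S=\Theta^\top\Theta/d$, we have $\|S\|\to(1+\sqrt{\psi_1})^2$. For real $\alpha<(1+\sqrt{\psi_1})^{-2}$, the Marchenko–Pastur law gives $\frac1d\operatorname{tr}(I-\alpha S)^{-1}\to\eta(\alpha)>0$. The function $\eta$ is continuous and satisfies
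$$1-1/\eta=\alpha(\psi_1-1+\eta).$$
These facts are usually stated for Gaussian matrices. They carry over because normalizing the rows multiplies the matrix by a diagonal matrix that tends to $I$ in norm.

**(F2) Poincaré inequality** (Bakry et al., 2014). For locally Lipschitz $f(x,\gamma)$ and $d\ge2$, we have $\operatorname{Var}f\le2\,\mathbb E\|\nabla f\|^2$. If $\mathbb Ef=0$, applying this to $f^2$ and to $f$ gives
$$\mathbb Ef^4=\operatorname{Var}(f^2)+(\mathbb Ef^2)^2\le10\,(\mathbb Ef^4)^{1/2}(\mathbb E\|\nabla f\|^4)^{1/2}.$$
Hence, for $f\in L^4$,
$$\mathbb E|f-\mathbb Ef|^4\le100\,\mathbb E\|\nabla f\|^4. \tag{11}$$

**(F3) Gegenbauer polynomials** (Müller, 1966). Let $P_k$ be the orthogonal polynomials for the law of $x^{(1)}/\sqrt d$, normalized by $P_k(1)=1$. Let $B(d,k)$ be the dimension of the space of spherical harmonics of degree $k$. Then $B(d,0)=1$, $B(d,1)=d$, and $B(d,k)\ge d^2/2$ for $k\ge2$. For $\theta,\theta'$ on the sphere,
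$$\mathbb E_x\big[P_j(\langle x,\theta\rangle/d)\,P_k(\langle x,\theta'\rangle/d)\big]=1_{j=k}\,P_k(\langle\theta,\theta'\rangle/d)/B(d,k). \tag{12}$$
If $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$, Laplace's formula states that
$$P_k(\rho)=\mathbb E\big(\rho+i\omega\sqrt{1-\rho^2}\big)^k,\qquad|\rho|\le1. \tag{13}$$

**(F4) One coordinate on the sphere.** The total variation distance between $x^{(1)}$ and $\gamma$ is $O(1/d)$ (Diaconis & Freedman, 1987). The even moments of $x^{(1)}$ are at most those of $\gamma$, so its exponential moments are bounded uniformly in $d$. By Hölder's inequality, $\mathbb Ef(x^{(1)})-\mathbb Ef(\gamma)=O(d^{-3/4})$ whenever $|f(u)|\le Ce^{C|u|}$.

**(F5) Complex analysis.** *Vitali's theorem:* if a locally uniformly bounded sequence of holomorphic functions on a domain converges on a set with an accumulation point in the domain, then it converges locally uniformly, and so do its derivatives.

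*Schwarz–Pick lemma:* let $\varrho(z,z')=|z-z'|/|z-\overline{z'}|$ on $\mathbb C_+$, and let $\varrho(z,z')=\max_j\varrho(z_j,z_j')$ on $\mathbb C_+^2$. No holomorphic map $\mathbb C_+^2\to\mathbb C_+$ increases $\varrho$.
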